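# The Optimal Cost-Bandwidth Tradeoff in Large Heterogeneous Storage Systems with Random Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed storage system has to move data whenever its nodes fail, and the price of moving a bit may depend on the nodes involved. The known tradeoffs between cost, bandwidth and storage mostly assume that download amounts are fixed in advance. We determine the tradeoff when they may depend on the entire failure history, though not on the file.

The nodes form a fixed number of classes with arbitrary storage sizes, Poisson failure rates and link prices. Repair is instantaneous and traffic is averaged over time. The file must always be recoverable from any $k$ of the $n$ nodes. As $n\to\infty$ with $k/n\to1$, we show that the capacity is the infimum of an elementary expression with two variables per class. One formula applies when only newcomers download, and another when all nodes may communicate. Both are upper bounds for every $n$ and $k$. They are approached by linear codes in which a helper's load depends on its age through a renewal equation.

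When the price depends only on the sender and varies by a factor $r$, the largest possible saving over fixed downloads is a factor $\Theta(\log r)$.

## I. Introduction

A file kept on unreliable nodes survives only if lost redundancy is continually replaced. Replication makes replacement simple but uses much storage. A conventional erasure code saves storage but downloads the whole file to rebuild one node. Dimakis et al. [1] introduced regenerating codes and found the tradeoff between storage and repair bandwidth when all helpers send equal amounts.

Akhlaghi, Kiani and Ghanavati [2] observed that bandwidth and cost are different objectives. Their system has cheap and expensive nodes, and their generalized regenerating codes download a fixed amount $\beta_1$ from each cheap helper and $\beta_2$ from each expensive one. Later work treated racks [3], general heterogeneous parameters [4], [5], and repair on graphs [6]. These works analyze prescribed download amounts. They do not determine the least cost at which a file can be maintained by any method.

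Some work goes beyond prescribed downloads. Ahmad and Wang [7] let the choice of helpers depend on the past. Closest to this paper, Elishco and Barg [8] studied the two-group model of [2] under Poisson failures, with average traffic constraints and unlimited node storage. They showed that the capacity can exceed its static value and gave bounds on it. Luby [9], [10] considered identical nodes and an arbitrary central repairer that pays only for reading. His bounds meet as the storage overhead tends to zero. To our knowledge, the capacity of heterogeneous systems under history-dependent repair has not been determined.

This paper determines it for large systems with finitely many node classes, independent Poisson failures and $k/n\to1$. The result covers every storage overhead and every convex budget on the average traffic between classes that allows some traffic on each link. This includes a cost limit, a bandwidth limit, both together, and upload limits of the kind used in [8]. The protocols are limited only by the requirement that their schedules be independent of the file.

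The formulas also show how much the fixed-download approach loses. Suppose that prices depend only on the sender and have ratio at most $r$. Then a separate regenerating code in each class is within a factor $1+8\ln(8r)$ of the best protocol. In the other direction, for some systems with two prices and otherwise identical nodes, every fixed scheme loses a factor of about $\frac12\ln r$.

Section II reviews the background, and Section III states the model and the main idea. Sections IV and V treat the two repair scenarios. Section VI gives numerical results and Section VII concludes. The capacity formulas are proved in the Appendix.

## II. Background

### A. Information flow graphs and network coding

The history of a storage system can be drawn as an acyclic graph whose arcs are stored contents and messages [1]. Every cut between the source and a data collector bounds the file size. Network coding attains the smallest cut [11], and the coding nodes need not know which flow will eventually be used. A flow may therefore be chosen with knowledge of future failures, provided that the message sizes are chosen without it.

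### B. Regenerating codes

Let each node store $\alpha$, and let each newcomer download $\beta$ from each of $d$ helpers. With functional repair, the largest file recoverable from any $k$ nodes has size $\sum_{i=0}^{k-1}\min\{\alpha,(d-i)\beta\}$ [1]. Wu [12] showed that one finite field suffices for an unlimited number of failures. For $k=d=n-1$ and $\gamma=d\beta$, the file size per node tends to

$$
\varphi(\alpha,\gamma)=\int_0^1\min\{\alpha,\gamma u\}\,du\ \ge\ \alpha-\frac{\alpha^2}{2\gamma}. \tag{1}
$$

## III. Problem formulation and the proposed method

There are $n$ positions, divided into $m$ classes. Class $j$ has $\nu_jn$ positions, where the $\nu_j$ are fixed positive rationals and $n$ is such that each $\nu_jn$ is an integer. A position of class $j$ holds a node storing $\alpha_j>0$ units. It fails according to a Poisson process of rate $\lambda_j>0$, independently of the other positions. A failed node is replaced at once by an empty newcomer. The file has $M$ units, and its initial encoding is free. The designer chooses the number of bits in a unit.

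The *history* consists of the past failures and a random seed independent of the failures and the file. It is known to all nodes and to the data collector. Communication takes place in instantaneous *sessions*, held at stopping times of the history, finitely many in any bounded interval.

A session is a finite sequence of messages between nodes. Each message is a function of the sender's content and of what it has received so far in the session. At the end, each node keeps a function of the same data, within its storage limit. The endpoints, lengths and coding functions may depend arbitrarily on the history, but not on the file. We consider two scenarios.

- **Scenario A.** Sessions occur only at failures, all messages go to the newcomer, and the other nodes keep their contents. This is the kind of repair used in [1], [2].
- **Scenario B.** Sessions are unrestricted. Relaying, interaction, lazy repair and updates of surviving nodes are allowed.

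A protocol is *$k$-reliable* if, for every sequence of single failures, any $k$ nodes determine the file at all times between sessions.

Let $N_{ij}(T)$ be the amount sent from class $i$ to class $j$ up to time $T$. A *budget* is a compact convex set $\mathcal P$ of nonnegative $m\times m$ matrices. We assume that it is closed under decreasing entries and contains a matrix with all entries positive. A protocol *meets* $\mathcal P$ if the distance from the matrix $\big(\mathbb E N_{ij}(T)/(nT)\big)$ to $\mathcal P$ tends to zero as $T\to\infty$. For link prices $C_{ij}>0$, a cost limit $C_T$ and a bandwidth limit $\Gamma$, the budget is

$$
\mathcal P=\Big\{\rho\ge0:\ \sum_{i,j}C_{ij}\rho_{ij}\le C_T,\ \ \sum_{i,j}\rho_{ij}\le\Gamma\Big\}. \tag{2}
$$

Let $L_j$ be exponential with rate $\lambda_j$. It represents the remaining life of a node. For $a,b\in\mathbb R^m$ put

$$
Z_j=a_j+L_j,\qquad X_j=\min\{Z_j,b_j\},\qquad
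S(a,b)=\sum_j\nu_j\alpha_j\lambda_j\,\mathbb E(Z_j-b_j)^+ . \tag{3}
$$

A prime denotes an independent copy. The $j$th term of $S$ equals $\nu_j\alpha_je^{-\lambda_j(b_j-a_j)}$ when $b_j\ge a_j$.

The method ranks nodes by remaining life, shifted by $a_j$ and capped at $b_j$. For the converse, the ranking defines cuts that no protocol can anticipate. For the construction, the optimal ranking defines a flow from lower to higher ranks that is balanced on average in each class.

Average balance is not enough. Each node starts empty, has limited storage, and must pass on all its flow before it fails, whatever its lifetime turns out to be. We meet these requirements by making message sizes depend on age. They become a renewal equation, whose solution is nonnegative and has exactly the required average traffic.

## IV. Scenario A: only the newcomer downloads

Define

$$
W^A_{ij}=\mathbb E(X_j-Z_i')^+=\int_{a_i}^{\max\{a_i,b_j\}}\big(1-e^{-\lambda_i(x-a_i)}\big)\,e^{-\lambda_j(x-a_j)^+}\,dx
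$$

and

$$
\mu_A(\mathcal P)=\inf_{a,b\in\mathbb R^m}\Big\{S(a,b)+\max_{\rho\in\mathcal P}\sum_{i,j}\rho_{ij}W^A_{ij}\Big\}. \tag{4}
$$

**Theorem 1.** *In Scenario A, the following hold for every budget $\mathcal P$.*

*(i) For all $n$ and $k\le n$, every $k$-reliable protocol meeting $\mathcal P$ has $M/n\le\mu_A(\mathcal P)$.*

*(ii) Let $k\le n-1$ and $k/n\to R$, and let $0<\mu<\mu_A(\mathcal P)-(1-R)\max_j\alpha_j$. For all large $n$, there is a deterministic linear $k$-reliable protocol meeting $\mathcal P$ with $M\ge\mu n$.*

*In particular, when $k\le n-1$ and $k/n\to1$, the capacity per node tends to $\mu_A(\mathcal P)$.*

With the budget (2), formula (4) is the tradeoff among storage, cost and bandwidth. If only cost is limited, it reads

$$
\mu_A=\inf_{a,b}\Big\{S(a,b)+C_T\max_{i,j}\frac{W^A_{ij}}{C_{ij}}\Big\}. \tag{5}
$$

For $0<\mu<\sum_j\nu_j\alpha_j$, let $C_A(\mu)$ be the infimum of the $C_T$ for which (5) is at least $\mu$.

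### A. Comparison with fixed downloads

In all comparisons below, the price depends only on the sender, $C_{ij}=C_i$, as in [2].

Call a protocol of Scenario A *fixed* if a newcomer at position $v$ always downloads the same amount $\beta_{uv}$ from position $u$. A generalized regenerating code becomes a fixed protocol of the same cost once its helper sets are chosen. Let $C_F(\mu)$ be the infimum of the cost, per node and unit time, of fixed reliable protocols with $M\ge\mu n$, over all $n$ and $k$.

For two classes,

$$
C_F(\mu)\ge2\lambda_2C_2(\mu-\nu_1\alpha_1). \tag{6}
$$

To see this, let the positions of class 2 fail once each, in some order. The final state is determined by the contents of class 1 and the messages sent by class-2 nodes that have not yet been replaced. Averaging over this order and its reverse gives $M\le n\nu_1\alpha_1+\frac12\sum\beta_{uv}$, where $u,v$ range over class 2. These messages alone cost $\lambda_2C_2\sum\beta_{uv}$ per unit time, which proves (6).

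**Theorem 2.** *Let $r\ge21$ be an integer. Take two classes with $\alpha_j=\lambda_j=1$, prices $C_1=1$ and $C_2=r$, and $\nu_1=1/(2r)$. For $\mu=1/r$,*

$$
C_F(\mu)\ge1,\qquad C_A(\mu)\le\frac{2}{\ln(r-\frac12)-3}.
$$

*Proof.* The first bound is (6). For the second, put $T=\ln(r-\frac12)$ and $C_T=2/(T-3)$. Given $a,b$, let $w=\max_{i,j}W^A_{ij}/C_i$. By (5), it suffices to show that $S+C_Tw\ge1/r$. We may assume $S<1/r$.

The first term of $S$ then gives $a_1+1-b_1<2$, so $X_1\ge a_1-1$. Hence

$$
rw\ge W^A_{21}\ge\mathbb EX_1-\mathbb EZ_2\ge a_1-a_2-2 .
$$

The second term gives $\mathbb E(Z_2-b_2)^+<e^{-T}$, so $b_2-a_2>T$. Thus $X_2\ge a_2+T$ with probability $e^{-T}\ge1/r$, and

$$
rw\ge rW^A_{12}\ge a_2+T-a_1-1 .
$$

Adding the two inequalities gives $2rw\ge T-3$, that is, $C_Tw\ge1/r$. ∎

## V. Scenario B: unrestricted repair

Define $\mu_B(\mathcal P)$ and $C_B(\mu)$ as above, with $W^A_{ij}$ replaced by

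$$
W^B_{ij}=\mathbb E(X_j-X_i')^+ .
$$

**Theorem 3.** *Both parts of Theorem 1 hold in Scenario B with $\mu_B$ in place of $\mu_A$. In particular, when $k\le n-1$ and $k/n\to1$, the capacity per node tends to $\mu_B(\mathcal P)$.*

### A. Comparison with regenerating codes

A simple fixed protocol splits the file among the classes and runs a regenerating code inside each class, with repair bandwidth $\gamma_j$. By (1), it stores $\sum_j\nu_j\varphi(\alpha_j,\gamma_j)$ per node in the limit, at cost $\sum_j\nu_j\lambda_jC_j\gamma_j$. Let $C_R(\mu)$ be the least such cost for size $\mu$. Then $C_B\le C_A\le C_F\le C_R$.

**Theorem 4.** *Suppose that $C_{ij}=C_i$, and let $r=\max_iC_i/\min_iC_i$. For all class parameters and all $0<\mu<\sum_j\nu_j\alpha_j$,*

$$
C_R(\mu)\le\big(1+8\ln(8r)\big)\,C_B(\mu).
$$

*Proof.* For $w>0$, put $x_j=\lambda_jC_jw$ and $u_j=\min\{1,\sqrt{2x_j}\}$. Take $\gamma_j=\alpha_j/u_j$ if $x_j<\frac12$, take $\gamma_j=0$ if $x_j>\frac12$, and allow any $\gamma_j\in[0,\alpha_j]$ if $x_j=\frac12$. In each case $\varphi(\alpha_j,\gamma_j)=\alpha_j(1-u_j)+x_j\gamma_j$.

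As $w$ and the free $\gamma_j$ vary, the stored size passes continuously through all of $(0,\sum_j\nu_j\alpha_j)$. So for some choice, of cost $C'\ge C_R(\mu)$,

$$
\mu=\sum_j\nu_j\alpha_j(1-u_j)+wC'. \tag{7}
$$

We now choose $a$ and $b$. If $x_j<\frac18$, set $b_j=0$ and $a_j=\lambda_j^{-1}\ln(1-u_j)$. The $j$th term of $S$ is then $\nu_j\alpha_j(1-u_j)$, and $X_j\le0$. Since $u_j<\frac12$,

$$
\mathbb E(-X_j)^+\le\lambda_ja_j^2/2\le2u_j^2/\lambda_j=4C_jw .
$$

If $x_j\ge\frac18$, set $a_j=-\lambda_j^{-1}(\ln(r/x_j))^+$ and let $b_j\to\infty$. The $j$th term of $S$ tends to zero, and

$$
\mathbb EX_j^+\le e^{\lambda_ja_j}/\lambda_j\le w\min_iC_i,\qquad
\mathbb E(-X_j)^+\le|a_j|\le8\ln(8r)\,C_jw .
$$

Therefore $W^B_{ij}\le\mathbb EX_j^++\mathbb E(-X_i)^+\le(1+8\ln(8r))C_iw$ for all $i,j$. Any cost limit $C_T$ with $\mu_B\ge\mu$ thus satisfies

$$
\mu\le\sum_j\nu_j\alpha_j(1-u_j)+(1+8\ln(8r))\,wC_T .
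$$

Comparison with (7) completes the proof. ∎

Theorems 2 and 4 show that the largest saving over fixed downloads is $\Theta(\log r)$ as $r\to\infty$, in both scenarios.

### B. Comparison at low redundancy

As the redundancy tends to zero, the saving factor tends to one.

**Theorem 5.** *Suppose that $C_{ij}=C_i$ and $0<\mu<\sum_j\nu_j\alpha_j$. Put $\delta=\sum_j\nu_j\alpha_j-\mu$, $Q=\sum_j\nu_j\alpha_j\sqrt{\lambda_jC_j}$ and $Q_0=\sum_j\nu_j\alpha_j\lambda_jC_j$. Then*

$$
\frac{Q^2}{2\delta}-Q_0\ \le\ C_B(\mu)\ \le\ C_R(\mu)\ \le\ \frac{Q^2}{2\delta}.
$$

*Proof.* For the upper bound, use (1) with $\gamma_j=\alpha_jQ/(2\delta\sqrt{\lambda_jC_j})$.

For the lower bound, take $b_j=0$ and $a_j=-t\sqrt{C_j/\lambda_j}$ with $t>0$. Then $W^B_{ij}\le t^2C_i/2$ and $S\le\sum_j\nu_j\alpha_j-tQ+t^2Q_0/2$. So $\mu_B\ge\mu$ implies $\delta\ge tQ-t^2(C_T+Q_0)/2$. Now set $t=Q/(C_T+Q_0)$. ∎

For otherwise identical nodes, this asymptotically optimal protocol makes a cheap node upload $\sqrt{C_2/C_1}$ times as much as an expensive one.

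## VI. Numerical results

Take two classes with $\nu_j=\frac12$, $\alpha_j=\lambda_j=1$ and $C_1=1$. We compute exact points of the tradeoff in Scenario A. For each $\tau$ in the table below, put $u=1-\tau/2$ and

$$
a_1=-2\ln\tau,\qquad a_2=0,\qquad b_1=a_1-\ln u,\qquad b_2=a_1+\ln2 .
$$

Then $S=u/2+\tau^2/4$ and

$$
W^A_{11}=W^A_{12}=\frac{\tau^2}{8},\qquad W^A_{21}=a_1-u+\frac{\tau^2(1+u^2)}2\ \ge\ W^A_{22}.
$$

Choose $C_2=8W^A_{21}/\tau^2$. By (5), $\mu_A\le S+C_T\tau^2/8$. This bound is attained by the traffic

$$
\rho_{12}=1,\quad \rho_{22}=0,\quad \rho_{21}=\frac{3\tau^2}{8-4\tau^2(1+u^2)},\quad \rho_{11}=\frac{1-2\rho_{21}(1-\tau^2u)}{\tau}.
$$

Indeed, with $f_{ij}=\mathbf 1\{X_j>Z_i'\}$, conditions (8) and (9) of the Appendix hold, the latter with equality. Identity (11) and Lemma 2 then give the matching lower bound. The rounded values are as follows.

| $\tau$ | $C_2$ | size $\mu$ | bandwidth $\sum\rho_{ij}$ | optimal cost $C_A$ | lower bound (6) on $C_F$ | $C_R$ |
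|---|---|---|---|---|---|---|
| 1/2 | 26.6 | 0.616 | 2.74 | 5.72 | 6.19 | 11.35 |
| 1/4 | 250.0 | 0.539 | 4.84 | 11.01 | 19.58 | 35.39 |
| 1/10 | 2932 | 0.505 | 10.93 | 22.02 | 29.50 | 83.64 |

In every row, each fixed protocol is strictly suboptimal. The optimal schedule fills expensive newcomers from cheap nodes only. It asks nothing of an expensive node until that node's age is about $a_1$.

## VII. Conclusion

We determined the tradeoff among storage, bandwidth and cost for large heterogeneous systems with Poisson failures and $k/n\to1$, over all repair schedules that do not depend on the file. Apart from full repairs of negligible total cost, the amount sent between two nodes need only depend on their classes and ages.

If $k/n\to R<1$, our bounds on the size per node differ by $(1-R)\max_j\alpha_j$, and we do not determine the capacity. The codes use functional repair, large fields and many symbols per node. We have not tried to make them efficient.

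## Appendix: Proof of Theorems 1 and 3

Set $\sigma=0$ in Scenario A and $\sigma=1$ in Scenario B. Put $Y_j=Z_j-\sigma(Z_j-b_j)^+$, so that $W_{ij}=\mathbb E(X_j-Y_i')^+$ in both scenarios. Write $\mu^*$ for $\mu_A(\mathcal P)$ or $\mu_B(\mathcal P)$, as appropriate, and put $\bar\alpha=\max_j\alpha_j$.

### A. The converse

As in Luby's arguments [9], [10], we replay the protocol from a partial record and use the fact that future failures cannot be predicted.

Fix $a,b$ and let $D=\max_j\{|a_j|,|b_j|\}$. For a position $v$ of class $j$, let $L_v(t)$ be the time from $t$ to its first failure strictly after $t$. Let $x_v(t)$ and $y_v(t)$ be the values of $t+X_j$ and $t+Y_j$ when $L_j=L_v(t)$.

Fix $\theta\ge D$. Call the node at $v$ *inside* at time $t$ if $y_v(t)>\theta$. Since $t+L_v(t)$ is constant during a node's life, an inside node stays inside until it fails. Record the following data.

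1. Every message sent at a time $t$ from $u$ to $v$ with $x_v(t)>\theta\ge y_u(t)$.
2. In Scenario A, the content of every inside node of class $j$ created at a time at most $\theta-b_j$, initial nodes included. In Scenario B, the content at time $\theta-b_j$ of every class-$j$ node with $a_j+L_v(\theta-b_j)>b_j$, taken after any session at that time.

Given the failure process and the seed, the record determines the content of every node while it is inside. This follows by induction over the messages. A node either becomes inside with recorded content, or is created empty after time $\theta-b_j$. Any message that it receives from then on arrives at a time when $x_v(t)>\theta$. Such a message is recorded if its sender is not inside, and can be computed otherwise.

After time $\theta+D$ all nodes are inside, so the record determines the file. Its format does not depend on the file. Hence its length is at least $M$.

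In Scenario A, the expected number of contents recorded at a position of class $j$ is

$$
\mathbb P(Z_j>\theta)+\int_0^{\theta-b_j}\lambda_j\,\mathbb P(t+Z_j>\theta)\,dt=\lambda_j\,\mathbb E(Z_j-b_j)^+ .
$$

In Scenario B it is $\mathbb P(Z_j>b_j)$, which is at most the same quantity. So item 2 has expected length at most $nS(a,b)$.

Now integrate over $\theta\in[D,D+T]$. A message sent at time $t$ is recorded only if $t\le T+2D$, and only for a set of $\theta$ of measure at most $(x_v(t)-y_u(t))^+$. By the strong Markov property, given the history at a session, $L_u(t)$ and $L_v(t)$ are independent exponentials. The length of the message is determined by that history. Taking expectations gives

$$
TM\le TnS(a,b)+\sum_{i,j}W_{ij}\,\mathbb EN_{ij}(T+2D).
$$

Dividing by $nT$ and letting $T\to\infty$ proves part (i).

### B. Plans

Let $\rho$ be a nonnegative matrix. Let $f_{ij}:[0,\infty)^2\to[0,1]$ be nonincreasing in the first variable and nondecreasing in the second. It gives the fraction of a message used by the flow, as a function of the remaining lives of sender and receiver. Put

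$$
J_j(y)=\sum_i\rho_{ij}\,\mathbb Ef_{ij}(L_i',y),\qquad K_i(x)=\sum_j\rho_{ij}\,\mathbb Ef_{ij}(x,L_j).
$$

The inflow $J_j$ is nondecreasing and the outflow $K_j$ is nonincreasing. We call $(\rho,f)$ a *plan* if, for every $j$,

$$
\mathbb EJ_j(L_j)=\mathbb EK_j(L_j)>0, \tag{8}
$$

$$
\Delta_j:=J_j(\infty)-\sigma K_j(\infty)\le\nu_j\alpha_j\lambda_j . \tag{9}
$$

By (8) and monotonicity, $K_j(\infty)\le J_j(\infty)$, so $\Delta_j\ge0$. The *value* of the plan is

$$
V=\sum_j\mathbb E\big[L_j\big(J_j(L_j)-K_j(L_j)\big)\big]. \tag{10}
$$

Suppose that $f_{ij}(L_i',L_j)$ is a function of $X_j-Y_i'$. By (8), the factor $L_j$ in (10) may be replaced by $Z_j$. Substitute $Z_j=X_j+(Z_j-b_j)^+$ in the term with $J_j$, and $Z_j=Y_j+\sigma(Z_j-b_j)^+$ in the term with $K_j$. Since $J_j-\sigma K_j=\Delta_j$ on the event $Z_j>b_j$, we obtain

$$
V=\sum_{i,j}\rho_{ij}\,\mathbb E\big[(X_j-Y_i')f_{ij}(L_i',L_j)\big]+\sum_j\Delta_j\,\mathbb E(Z_j-b_j)^+ . \tag{11}
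$$

Part (ii) follows at once from the next two lemmas.

**Lemma 1.** *For every $\mu'<\mu^*$ there is a plan with $V>\mu'$ such that $(\rho_{ij}+\xi)\in\mathcal P$ for some $\xi>0$.*

**Lemma 2.** *Let $(\rho,f)$ be a plan and let $\xi>0$. Let $k\le n-1$, $k/n\to R$ and $0<\mu<V-(1-R)\bar\alpha$. For all large $n$, there is a deterministic linear $k$-reliable protocol with $M\ge\mu n$ and $\limsup_T\mathbb EN_{ij}(T)/(nT)\le\rho_{ij}+\xi$ for all $i,j$.*

*Proof of Lemma 1.* Take $\rho^0\in\mathcal P$ with positive entries and a small $\varepsilon>0$. Let $\mathcal P'=(1-2\varepsilon)\mathcal P+\varepsilon\rho^0$. Every $\rho\in\mathcal P'$ has positive entries and satisfies $\rho+\varepsilon\rho^0\in\mathcal P$.

Let $\Phi(x)=\varepsilon\ln(1+e^{x/\varepsilon})$. Then $\Phi(x)\ge x^+$, and $\Phi'$ is increasing with values in $(0,1)$. Also $\Phi(x)-x\Phi'(x)\le\varepsilon$, because this difference is $\varepsilon$ times the binary entropy of $\Phi'(x)$ in nats. Define

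$$
F(a,b;\rho)=S(a,b)+\sum_{i,j}\rho_{ij}\,\mathbb E\Phi(X_j-Y_i'),\qquad G(a,b)=\max_{\rho\in\mathcal P'}F(a,b;\rho).
$$

Then $G\ge(1-2\varepsilon)\mu^*$. Since the $L_j$ have densities, $F$ is continuously differentiable, by dominated convergence.

Fix $H>0$. We claim that $G$ attains its minimum on the region where $b_j-a_j\le H$ for all $j$. It is invariant under a common shift of all coordinates. On a sublevel set, the term $S$ bounds each $a_j-b_j$ from above. The inequality $W_{ij}\ge\min\{a_j,b_j\}-a_i-1/\lambda_i$ then bounds all differences $a_j-a_i$. So the sublevel sets with $a_1=0$ are compact, which proves the claim.

At a minimizer, let $\mathcal P^*$ be the compact convex set of maximizing $\rho$. By Danskin's theorem [13], the derivative of $G$ in a direction $z$ is $\max_{\rho\in\mathcal P^*}\nabla F\cdot z$. This is nonnegative for every feasible direction. Apply the minimax theorem to $\mathcal P^*$ and the feasible directions of length at most one. It gives a single $\rho\in\mathcal P^*$ with $\nabla F\cdot z\ge0$ for all feasible $z$.

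Use this $\rho$, and let $f_{ij}(L_i',L_j)=\Phi'(X_j-Y_i')$. Shifting $a_j$ and $b_j$ together is feasible in both directions, which gives (8). Moreover,

$$
\frac{\partial F}{\partial b_j}=\mathbb P(Z_j>b_j)\,(\Delta_j-\nu_j\alpha_j\lambda_j).
$$

Decreasing $b_j$ is always feasible. So (9) holds, with equality unless $b_j-a_j=H$. Now (11) gives

$$
V\ \ge\ G(a,b)-\varepsilon\sum_{i,j}\rho_{ij}-\sum_j\nu_j\alpha_je^{-\lambda_jH}.
$$

This exceeds $\mu'$ for small $\varepsilon$ and large $H$. ∎

The remaining two subsections prove Lemma 2.

### C. The renewal equation

Choose $\eta\in(0,1)$ with $(1-\eta)^6V>\mu+(1-R)\bar\alpha$. Divide time into slots of a small length $h$, fixed below. Put $q_j=e^{-\lambda_jh}$ and $\ell_j=\lfloor L_j/h\rfloor$, so that $\mathbb P(\ell_j=\ell)=(1-q_j)q_j^\ell$. Let $\bar f_{ij}(\ell,\ell')$, $\bar J_j(\ell)$ and $\bar K_j(\ell)$ be the conditional means of $f_{ij}$, $J_j$ and $K_j$ given the rounded lifetimes.

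Fix a class and drop its index. The sequence $\bar J$ is nondecreasing with limit $J(\infty)>0$. The sequence $\bar K$ is nonincreasing with limit $K(\infty)$, and $\bar K(0)>0$. By (8), their generating functions satisfy $\hat J(q)=\hat K(q)$. Put

$$
\kappa=\frac{\sigma K(\infty)}{J(\infty)}\in[0,1],\qquad I_0=\frac{1-q\kappa}{1-q}.
$$

Define sending weights $O_s$ and receiving weights $I_s$, for ages $s\ge0$, by

$$
\hat O(z)=\sum_sO_sz^s=\frac{I_0\hat J(z)}{\hat K(z)-\kappa z\hat J(z)},\qquad
\hat I(z)=\sum_sI_sz^s=I_0+\kappa z\hat O(z). \tag{12}
$$

In Scenario A we have $\kappa=0$, so only newcomers receive.

*The weights are nonnegative.* Multiply the numerator and denominator of $\hat O$ by $1-z$. The numerator then has nonnegative coefficients. The denominator becomes $\bar K(0)-U(z)$, where

$$
U(z)=\sum_{\ell\ge1}\big(\bar K(\ell-1)-\bar K(\ell)\big)z^\ell+\kappa z(1-z)\hat J(z).
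$$

The coefficients of $U$ are nonnegative and sum to $\bar K(0)-(1-\sigma)K(\infty)\le\bar K(0)$. Also $U(0)=0$. Expanding in a geometric series shows that $O_s\ge0$ and $I_s\ge0$, and that both series converge for $|z|<1$.

*The weights have mean one.* Substituting $z=q$ in (12) gives

$$
\sum_s(1-q)q^sO_s=\sum_s(1-q)q^sI_s=1 . \tag{13}
$$

*Every lifetime is balanced.* For age $s$ and remaining life $\ell$, define the amount kept after sending,

$$
c(s,\ell)=\sum_{p=0}^s\big[I_p\bar J(\ell+s-p)-O_p\bar K(\ell+s-p)\big],\qquad c(-1,\ell)=0 .
$$

By (12), $\hat I\hat J=\hat O\hat K$, which says that $c(s,0)=0$ for every $s$. Since $c(s,\ell)$ is nondecreasing in $\ell$, it is nonnegative. The amount held before sending is

$$
g(s,\ell):=c(s-1,\ell+1)+I_s\bar J(\ell)=c(s,\ell)+O_s\bar K(\ell). \tag{14}
$$

*Storage is respected.* Since $I_{p+1}=\kappa O_p$,

$$
g(s,\ell)\le J(\infty)\sum_{p\le s}I_p-K(\infty)\sum_{p<s}O_p\le J(\infty)I_0 .
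$$

As $h\to0$, $hJ(\infty)I_0$ tends to $\Delta/\lambda$, which is at most $\nu\alpha$ by (9). We can therefore fix $h$ so that, for all $i,j,s,\ell$,

$$
hg_j(s,\ell)\le\frac{\nu_j\alpha_j}{1-\eta},\qquad q_j\ge1-\eta,\qquad
\frac{\lambda_jh}{1-q_j}\,\rho_{ij}\le\rho_{ij}+\frac\xi2 . \tag{15}
$$

*A circulation.* Call $(j,s,\ell)$ a *type*, and let $\pi_j(s,\ell)=(1-q_j)^2q_j^{s+\ell}$. Form a directed graph on the types with two kinds of arcs.

- For $\ell\ge1$, a storage arc from $(j,s,\ell)$ to $(j,s+1,\ell-1)$ carries $h\pi_j(s,\ell)c_j(s,\ell)$.
- A message arc from $(i,s,\ell)$ to $(j,s',\ell')$ carries $h\rho_{ij}\,\pi_i(s,\ell)\,\pi_j(s',\ell')\,O_{i,s}I_{j,s'}\,\bar f_{ij}(\ell,\ell')$.

By (13), the message arcs bring $h\pi_j(s,\ell)I_{j,s}\bar J_j(\ell)$ into $(j,s,\ell)$ and take $h\pi_j(s,\ell)O_{j,s}\bar K_j(\ell)$ out of it. By (14), the arcs form a circulation with throughput $h\pi_j(s,\ell)g_j(s,\ell)$ at that type.

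In the sum of $\pi g$ over $s$ and $\ell$, the term $I_p\bar J(u)$ occurs $u+1$ times and the term $-O_p\bar K(u)$ occurs $u$ times, always with weight $\pi(p,u)$. By (13), the total flow on all arcs is therefore finite and equals

$$
\sum_j\mathbb E\big[h(\ell_j+1)J_j(L_j)-h\ell_jK_j(L_j)\big]\ \ge\ V .
$$

A circulation of finite total on a countable graph is a sum of finite cycles. To see this, list the cycles and subtract the largest possible multiple of each in turn. The remainder is a circulation with no positive cycle. Suppose it had a positive arc from $x$ to $y$. The set reachable from $y$ along positive arcs has no outflow, and so, the total being finite, it has no inflow. It therefore contains $x$, which gives a positive cycle, a contradiction.

Keep finitely many of the cycles, with total flow at least $(1-\eta)V$. Let $\mathcal T$ be the finite set of types that they visit, and let $s^*$ be the largest age in $\mathcal T$. Nothing so far depends on $n$.

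### D. The protocol

*Coding.* A unit consists of $\omega$ symbols of a field of characteristic two, where $\omega$ is chosen large after $n$. The file has $M'=\lceil\mu n\omega\rceil$ symbols. Storage and message sizes are rounded down to whole symbols, and every stored symbol is a linear form in the file. A message consists of linear combinations of the sender's stored symbols. A receiver stores linear combinations of its old and received symbols. Other nodes do not change.

Coefficients are chosen *generically*. This means that every set of stored symbols that is linearly independent after the session for some choice of coefficients is independent for the choice made.

Such a choice exists. Each of these sets gives a minor that is a nonzero polynomial of degree at most $2M'$ in the coefficients. If $\Omega$ symbols are stored in all, the product of these minors has a nonzero value over any field with more than $2^{\Omega+1}M'$ elements. As in [12], the field does not grow with time. We take the first generic choice in a fixed order, so the coefficients are functions of the history.

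The initial encoding is generic too. By (15), $(1-\eta)V\le\sum_j\nu_j\alpha_j$. So for large $n$ and $\omega$ any $k$ nodes hold at least $M'$ symbols, and they initially determine the file.

In a *full repair*, the newcomer downloads the contents of $k$ other nodes, decodes the file and stores generic forms.

*Schedule.* Time is divided into periods, each made of $s^*+1$ refresh slots followed by $n^2$ ordinary slots. In refresh slots, every newcomer gets a full repair and nothing else is sent.

The *age* of a node is the number of whole slots that it has lived. The *helpers* of an ordinary slot are the nodes of age at most $s^*$ at its start. A helper's age $s$ is always measured at the start of the slot. Put

$$
\beta_{ij}(s,s')=\frac{h\rho_{ij}O_{i,s}I_{j,s'}}{n\nu_i\nu_j}.
$$

An ordinary slot follows three rules.

1. A newcomer of class $j$ downloads $\beta_{ij}(s,0)$ from each surviving helper of class $i$ and age $s$.
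2. If that download would leave some $k$ nodes unable to decode, the newcomer gets a full repair instead. This can be decided from the history.
3. In Scenario B, a session ends the slot. Each class-$j$ node whose age is now $s'\in[1,s^*]$ downloads $\beta_{ij}(s,s')$ from each other surviving helper of class $i$ and age $s$.

The protocol is $k$-reliable for every failure sequence. A full repair could reproduce the lost content, and the session in rule 3 could leave all contents unchanged. By genericity, neither lowers the rank of any set of nodes. Rule 2 covers the remaining case. It remains to bound the traffic, and for this we show that rule 2 is rarely used.

*A flow through a period.* A *cell* is a node together with a slot that it survives from start to end. The cell has type $(j,s,\ell)$ if the node has class $j$ and lives $s$ whole slots before this one and $\ell$ whole slots after it.

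In an ordinary slot, the number of cells of a type $(j,s,\ell)\in\mathcal T$ is binomial with parameters $\nu_jn$ and $q_j\pi_j(s,\ell)$. Call a period *good* if, in all its ordinary slots, each of these numbers is at least $(1-\eta)^2n\nu_j\pi_j(s,\ell)$. By Hoeffding's inequality, a period is not good with probability $O(n^2e^{-c_0n})$, for a constant $c_0>0$.

Form a layered network on the cells with types in $\mathcal T$, with one layer per ordinary slot. A cell of class $j$ has capacity $\alpha_j$. Consecutive cells of the same node are joined by an arc of unlimited capacity. All other pairs of cells in consecutive layers are joined by an arc of capacity $\beta_{ij}(s,s')$.

In a good period, multiply the finite circulation by $(1-\eta)^4n$ and copy it between every two consecutive layers. Spread each message arc evenly over all pairs of cells of its two types. Spread each storage arc evenly over the nodes concerned, which are the same at both of its ends.

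Flow is conserved at each cell, since all cells of a type get equal shares. The cell counts and $\bar f\le1$ show that the arc capacities are respected. The cell counts and (15) show the same for the cell capacities. The flow has value at least $(1-\eta)^5Vn$.

Take $\omega$ so large that rounding keeps a fraction $1-\eta$ of every positive capacity. Then there is an integral flow of at least $(1-\eta)^6Vn\omega$ symbols through all layers.

*Rule 2 is not used in a good period.* Suppose that it is first used in slot $t$, because of a set $\mathcal K$ of $k$ positions. Split the integral flow up to slot $t$ into unit paths. At most $(n-k)\bar\alpha\omega$ paths end outside $\mathcal K$. By the choice of $\eta$, for large $n$ we can keep $M'$ paths that end in $\mathcal K$.

We claim that at the start of each ordinary slot up to $t$ there are $M'$ independent stored symbols, one for each path, located in that path's cell.

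The cells of the first layer have age at most $s^*$, so their nodes were created by full repairs in the refresh slots. Take these nodes in order of creation. Each could store the required number of forms independent of those already selected, since only $M'$ are needed in all. By genericity it does so. This proves the claim for the first slot.

To pass to the next slot, consider the newcomers in order of creation. A newcomer whose cell in the next layer lies on some of the paths could copy their selected symbols, because the senders survive the current slot and the message sizes suffice. Replacing these symbols by their copies would preserve independence. By genericity, the corresponding symbols that the newcomer actually stores preserve it too.

In Scenario A, the remaining paths stay at their nodes. In Scenario B, the same argument moves them during the session of rule 3. This proves the claim.

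The nodes that have cells in slot $t$ neither fail nor change before the end of that slot. So $\mathcal K$ has rank $M'$ whatever the newcomer stores. This contradicts the use of rule 2.

*Traffic.* Consider rules 1 and 3 in an ordinary slot, for distinct positions $u$ and $v$ of classes $i$ and $j$. By (13), the expected sending weight at $u$ is at most $1$. The expected total receiving weight at $v$ is at most

$$
\lambda_jhI_{j,0}+\sum_{s\ge1}(1-q_j)q_j^sI_{j,s}\le\frac{\lambda_jh}{1-q_j}.
$$

The two positions are independent. By (15), the expected traffic from class $i$ to class $j$ in the slot is at most $nh(\rho_{ij}+\xi/2)$.

A full repair moves at most $n\bar\alpha$ units. The refresh slots therefore contribute $O(n^2)$ per period in expectation. The number of failures in a period has second moment $O(n^6)$, and rule 2 is used only in periods that are not good. By the Cauchy–Schwarz inequality, rule 2 contributes $o(1)$ per period.

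A period lasts more than $hn^2$, so full repairs add $O(1/n)$ per node and unit time. This is below $\xi/2$ for large $n$. Lemma 2 follows, and with it Theorems 1 and 3. ∎
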